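# The Price and the Complexity of Stationary Strategies under Heterogeneous Time Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls a Markov decision process for principals with different discount factors may need memory to maximise their total payoff. Bahmani et al. [2026] showed that giving up this memory can lose welfare and makes optimisation NP-hard. We study how large the loss can be and how hard the optimisation is.

For every fixed pair of distinct rational discount factors in $(0,1)$, the threshold problem for stationary, possibly randomised, strategies is complete for the existential theory of the reals. This holds even with identical or zero-sum rewards.

For two principals with the same non-negative reward, some positional strategy always retains $4/5$ of the optimal welfare, and any smaller constant fraction can be achieved in polynomial time. In the worst case over discount factors, no larger fraction can be guaranteed. It is also NP-hard to secure a larger constant fraction of the best positional welfare. For $n$ principals with non-negative rewards, the corresponding worst-case factor is $\Theta(\log n)$ when rewards are identical and exactly $n$ in general.

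## 1 Introduction

A Markov decision process (MDP) with one discounted objective has an optimal strategy that assigns a single action to each state. Such *positional* strategies are easy to store, inspect and publish as rules. This property fails when the agent serves several principals who discount the future at different rates and maximises their *social welfare*, the sum of their payoffs.

**Welfare without Memory.** Bahmani et al. [2026] show that a strategy with a step counter maximises social welfare, and they compute one in polynomial time when the discount factors are reasonably spaced. For *stationary* strategies, which may randomise but see only the current state, they give two negative results. Such strategies can be suboptimal, and their threshold problem is NP-hard for the discount factors $0.54$ and $0.4$. This leaves open the exact complexity, the size of the loss, and the possibility of efficient approximation.

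**Example 1 (The cost of forgetting the date).** Two partners own a plot of land and receive the same rewards. A building permit arrives either at once or after a long wait, each with probability $1/2$. Their agent can then sell, which pays each partner $2$, or build, which pays each partner $3$ after another long wait. Consider the limit in which single steps are not discounted, one partner is indifferent to long waits, and the other values nothing that follows one.

With memory, the agent sells after an early permit and builds after a late one. The welfare is $\frac12\cdot4+\frac12\cdot3=\frac72$. Always selling gives $3$, and so does always building or any mixture of the two. Stationarity therefore costs a factor $7/6$.

**Contributions.** We first show that the threshold problem for stationary strategies is $\exists\mathbb R$-complete for *every* fixed pair of distinct discount factors, even with identical or zero-sum rewards. The positional problem lies in NP, so randomisation makes it strictly harder unless $\mathrm{NP}=\exists\mathbb R$.

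We then bound the loss of welfare for non-negative rewards. Let $R_0$ be the reward of the most patient principal, let $H_n=1+\frac12+\dots+\frac1n$, and put
$$\rho(c)=1+\frac{c}{(1+c)^{1+1/c}}\qquad(c>0).$$

| Non-negative rewards | Factor achieved | Lower bound |
|---|---|---|
| Two principals, identical rewards | $5/4+\varepsilon$ | $5/4-\varepsilon$ |
| Two principals, $R_1\le cR_0$ | $\rho(c)+\varepsilon$ | $\rho(c)-\varepsilon$ |
| $n$ principals, identical rewards | $H_n$ | $H_n/4-\varepsilon$ |
| $n$ principals, arbitrary rewards | $n$ | $n-\varepsilon$ |

Each factor in the middle column is achieved in polynomial time by a positional strategy, measured against the unrestricted optimum. No spacing assumption is needed. Each lower bound is both an unconditional gap between stationary and unrestricted strategies and a factor within which the best positional welfare is NP-hard to approximate. In the first three rows, the lower bound uses discount factors chosen in terms of $\varepsilon$ and of $c$ or $n$. In the last row, any distinct discount factors will do.

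**Related Work.** Sums of differently discounted rewards were studied by Feinberg and Shwartz [1994]. They showed that stationary strategies can be suboptimal and that eventually stationary strategies suffice. Feinberg [2000] proved NP-hardness of stationary optimisation in the presence of constraints. Chatterjee et al. [2013] consider multi-objective questions with several discount factors, and Gan et al. [2023] study equilibria under time-varying discounting. The closest work is that of Bahmani et al. [2026]. We use their decomposition of payoffs into one-step advantages in Section 4 and adapt their clause and variable gadget in Section 5.

Memoryless strategies are hard to approximate under partial observation [Lusena et al., 2001], and parametric Markov chains give $\exists\mathbb R$-complete problems [Junges et al., 2021]. In those models, one decision can be imposed at many states. Here every state has its own decision, so agreement between states has to be enforced by the discount factors alone.

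Our tight example for $\rho(c)$ makes all threshold strategies equally good, as the equal-revenue distribution does for prices. Gravin et al. [2016] used a connection with pricing to analyse present-biased agents.

## 2 Preliminaries

### 2.1 Asymmetrically-Discounted MDPs

An MDP has finitely many states and actions, rational transition probabilities $p(s'\mid s,a)$, and an initial state $s_0$. In an *asymmetrically-discounted* MDP, each principal $i\in\{0,\dots,n-1\}$ has a rational reward function $R_i(s,a)$ and a rational discount factor, with $1>\lambda_0>\dots>\lambda_{n-1}>0$. Numbers are written in binary.

A strategy maps finite runs to distributions over available actions. It is *stationary* if it depends only on the current state, and *positional* if it is also deterministic. For a single discounted objective, the optimal values and a positional strategy that is optimal from every state can be computed in polynomial time by linear programming [Puterman, 1994].

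### 2.2 Social Welfare

The payoff of principal $i$ and the social welfare of a strategy $\sigma$ are
$$D_i^\sigma=\mathbb E^\sigma\sum_{t\ge0}\lambda_i^tR_i(s_t,a_t),\qquad \mathsf{SW}_\sigma=\sum_iD_i^\sigma .$$
We write $\mathsf{SW}_{\rm pos}\le\mathsf{SW}_{\rm stat}\le\mathsf{SW}_*$ for the optimal welfare over positional, stationary and all strategies.

For a class of instances with non-negative rewards, the *price of stationarity* is the supremum of $\mathsf{SW}_*/\mathsf{SW}_{\rm stat}$ over its instances with $\mathsf{SW}_*>0$. A sign restriction is necessary. Otherwise, subtracting a constant from all rewards can make $\mathsf{SW}_{\rm stat}$ zero while $\mathsf{SW}_*$ stays positive.

In our constructions, unspecified rewards are zero, and a run that *ends* moves to a sink with reward zero. A *delay* is a path of states with one action each.

### 2.3 Sources of Hardness

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. We use two known results.

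**Fact 1** [Abrahamsen et al., 2022]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

**Fact 2** (PCP theorem) [Arora et al., 1998]. There are a constant $\delta>0$ and a polynomial-time map from 3-CNF formulas $\phi$ to formulas $\psi$ with three literal occurrences per clause, with the following property. If $\phi$ is satisfiable, then so is $\psi$. Otherwise, every assignment falsifies at least a fraction $\delta$ of the clauses of $\psi$.

## 3 Stationary Synthesis is $\exists\mathbb R$-Complete

**Theorem 1.** *Fix rationals $1>\lambda_0>\lambda_1>0$. For MDPs with two principals having these discount factors, it is $\exists\mathbb R$-complete to decide whether some stationary strategy has non-negative welfare. This remains true under either restriction $R_1=R_0$ or $R_1=-R_0$.*

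The reduction rests on a state with a self-loop, where one random choice acts as a number $z$ for one principal and as $1/z$ for the other. The inequality of arithmetic and geometric means then lets us force different states to agree.

### 3.1 A Number and Its Reciprocal

Fix a rational $\zeta\in(1,2]$ with $\zeta^2<(1-\lambda_1)/(1-\lambda_0)$, and put
$$I=[1/\zeta,\zeta],\qquad q=\frac{\zeta^2-1}{\zeta^2\lambda_0-\lambda_1}.$$
Then $0<q<1$ and $1-q\lambda_1=\zeta^2(1-q\lambda_0)$. For $z\in I$, write $z^{(0)}=z$ and $z^{(1)}=1/z$.

A *variable gadget* consists of a choice state and two exits $e^+,e^-$. The first action moves to $e^+$. The second stays at the choice state with probability $q$ and otherwise moves to $e^-$. For a stationary strategy, let $T_i^\pm$ be the expectation of $\lambda_i^t$, where $t$ is the number of steps from entering the gadget to reaching $e^\pm$. Runs that do not reach that exit contribute zero.

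**Lemma 1.** *The stationary choices in a variable gadget are in bijection with the numbers $z\in I$. For each $i$, the quantities $T_i^+$ and $T_i^-$ are, in some order, fixed positive rational multiples of $z^{(i)}-1/\zeta$ and $\zeta-z^{(i)}$.*

*Proof.* Let $p$ be the probability of the first action, and set
$$\theta_i=\frac{p}{p+(1-p)(1-q\lambda_i)}.$$
Summing a geometric series gives
$$T_i^+=\lambda_i\theta_i,\qquad T_i^-=\frac{(1-q)\lambda_i}{1-q\lambda_i}(1-\theta_i).$$
The map $p\mapsto\theta_0$ is a bijection of $[0,1]$. Define $z\in I$ by $\theta_0=(\zeta-z)/(\zeta-1/\zeta)$. For $0<p<1$, the choice of $q$ gives
$$\frac{\theta_1}{1-\theta_1}=\frac1{\zeta^2}\cdot\frac{\theta_0}{1-\theta_0}=\frac{\zeta-z}{\zeta^2(z-1/\zeta)}=\frac{1/z-1/\zeta}{\zeta-1/z}.$$
Hence $\theta_1=(1/z-1/\zeta)/(\zeta-1/\zeta)$, which also holds for $p\in\{0,1\}$. ∎

### 3.2 Connecting the Gadgets

Although the principals share one transition graph, we can make them evaluate different expressions in the same variables.

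**Lemma 2.** *Let variables $z_1,\dots,z_m\in I$ be partitioned into layers $1,2,3,4$. For each $i\in\{0,1\}$ and each $j$, let $y_j^i$ be a rational affine function of those $z_l^{(i)}$ for which $l$ lies in an earlier layer than $j$ and $y_l^i\equiv1$. Suppose that every $y_j^i$ is strictly positive on $I^m$.*

*Given rationals $b_j^i$, one can construct in polynomial time an MDP whose stationary strategies correspond to the points $z\in I^m$ and have payoffs*
$$D_i=b_0^i+\sum_{j=1}^m b_j^i\,z_j^{(i)}y_j^i\qquad(i=0,1).$$
*Either of the conditions $R_1=R_0$ and $R_1=-R_0$ can be imposed.*

*Proof.* Take one variable gadget for each $z_j$. No other state will offer a choice. The *ports* are the initial state, placed in layer $0$, and the exits $e_j^\pm$, placed in the layer of $j$. Define their *flows* by
$$\varphi^i_{s_0}=1,\qquad \varphi^i_{e_j^\pm}=T_i^\pm(z_j)\,y_j^i .$$

*Positive weights.* Fix $i$. Call a function *$h$-positive* if it is a linear combination of the flows of all ports in layers below $h$, with every coefficient rational and strictly positive. The constant $1$ is $1$-positive.

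Suppose that $1$ is $h$-positive, and let $j$ lie in layer $h$. The affine function $y_j^i$ equals its minimum on $I^m$ plus a non-negative combination of terms $z_l^{(i)}-1/\zeta$ and $\zeta-z_l^{(i)}$. The minimum is positive. Since $y_l^i\equiv1$, Lemma 1 shows that these terms are positive multiples of earlier flows. So $y_j^i$ is $h$-positive.

By Lemma 1, $y_j^i$ is also a strictly positive combination of the two flows $\varphi^i_{e_j^\pm}$. With $j$ ranging over layer $h$, write
$$1=\Big(1-\eta\sum_jy_j^i\Big)+\eta\sum_jy_j^i .$$
For a small rational $\eta>0$, the bracket is $h$-positive. Hence $1$ is $(h+1)$-positive.

Four rounds of this argument give, in polynomial time, weights $w_{ej}^i>0$ with
$$y_j^i=\sum_e w_{ej}^i\varphi_e^i, \tag{1}$$
where $e$ ranges over all ports in layers before that of $j$.

*Transitions.* Write $h(\cdot)$ for the layer, and put $\mu=\lambda_1/\lambda_0$. For positive rationals $\gamma_0,\gamma_1$, set
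$$t_{ej}^i=\gamma_i^{\,h(j)-h(e)}w_{ej}^i .$$
Choose $\gamma_1/\gamma_0$ so small that all ratios $t_{ej}^1/t_{ej}^0$ are at most $\mu$. Then choose $L\ge2$ so that all these ratios are at least $\mu^L$. Since $\mu<1$ is fixed, a polynomially bounded $L$ suffices.

Each vector $(t^0_{ej},t^1_{ej})$ now lies in the cone spanned by $(\lambda_0,\lambda_1)$ and $(\lambda_0^L,\lambda_1^L)$. So there are rationals $q_{ej},q'_{ej}\ge0$ with
$$q_{ej}\lambda_i+q'_{ej}\lambda_i^L=t_{ej}^i\qquad(i=0,1).$$
Both are at most $t^0_{ej}/\lambda_0^L$. By scaling $\gamma_0$ and $\gamma_1$ down together, we ensure $\sum_j(q_{ej}+q'_{ej})\le1/2$ for every $e$. All numbers have polynomial length.

The single action at port $e$ enters gadget $j$ in one step with probability $q_{ej}$, and in $L$ steps, through a delay, with probability $q'_{ej}$. By (1) and induction over the layers, the $\lambda_i$-discounted probability of entering gadget $j$ is $\gamma_i^{h(j)}y_j^i$. That of reaching port $e$ is $\gamma_i^{h(e)}\varphi_e^i$.

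*Rewards.* With its remaining probability $\pi_e\ge1/2$, port $e$ moves to a private path that pays principal $0$ first $r_e$ and then $r'_e$, and ends. Principal $1$ receives the same rewards or their negatives, as required. This path contributes
$$\pm\,\pi_e\lambda_i\gamma_i^{h(e)}(r_e+\lambda_ir'_e)\,\varphi_e^i$$
to $D_i$. As $\lambda_0\ne\lambda_1$, we can choose $r_e,r'_e$ to give $\varphi_e^0$ and $\varphi_e^1$ any two rational coefficients. Finally, $1$ is a flow, and by Lemma 1 each $z_j^{(i)}y_j^i$ is a rational combination of two flows. ∎

### 3.3 The Reduction

A *reciprocal system* is a list of equations $E_r(x,x^{-1})=0$ in unknowns $x\in I^k$. Here $x^{-1}$ is taken coordinatewise, and each $E_r$ is affine with rational coefficients. The next lemma simulates squaring by inversion, an idea from Abrahamsen et al. [2022].

**Lemma 3.** *Solvability of reciprocal systems is $\exists\mathbb R$-hard.*

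*Proof.* Start from Fact 1. Represent each variable by an unknown in $I$, through an affine bijection from $I$ onto $[1/2,2]$. Linear equations remain affine.

Fix a rational $\eta>0$ with $[1-4\eta,1+4\eta]\subseteq I$. For an equation $xy=1$, let $t_\pm=\eta(x\pm y)$. For each sign, add three unknowns satisfying
$$a_\pm=1+t_\pm,\qquad b_\pm=1-t_\pm,\qquad \frac2{c_\pm}=\frac1{a_\pm}+\frac1{b_\pm}.$$
These equations force $c_\pm=1-t_\pm^2$. All the forced values lie in $I$, because $|t_\pm|\le4\eta<1$. Now $xy=1$ is equivalent to $c_--c_+=4\eta^2$. ∎

*Proof of Theorem 1.* For membership, quantify existentially over the action probabilities and over each principal's value at each state. The evaluation equations are polynomial and determine these values uniquely.

For hardness, take a reciprocal system. For each unknown $x_j$, introduce variables $u_j,\bar u_j,v_j,\bar v_j\in I$. Define
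$$Q_j=u_j\bar v_j+\bar u_jv_j+\frac1{u_j\bar u_j}+\frac1{v_j\bar v_j}-4,$$
$$F=-\sum_rE_r(u,\bar u)\,E_r(v,\bar v)-K\sum_jQ_j .$$

*The maximum of $F$.* Let $t_1,\dots,t_4$ be the logarithms of the four non-constant terms of $Q_j$. They sum to zero, and each is at least $-\ln4$. On that range $e^t-1-t\ge t^2/8$, so
$$Q_j\ge\tfrac18(t_1^2+t_2^2+t_3^2+t_4^2).$$
In particular, $Q_j=0$ exactly when $v_j=u_j$ and $\bar u_j=\bar v_j=1/u_j$.

We have $\ln(v_j/u_j)=t_2+t_3$ and $\ln(\bar v_j/\bar u_j)=t_1+t_3$. Since all variables are at most $2$,
$$(u_j-v_j)^2+(\bar u_j-\bar v_j)^2\le4(t_2+t_3)^2+4(t_1+t_3)^2\le128\,Q_j .$$
Let $C$ be the sum of the squares of all non-constant coefficients of the $E_r$. The identity $-4ab=(a-b)^2-(a+b)^2$ and the Cauchy–Schwarz inequality give
$$F\le-\frac14\sum_r\big(E_r(u,\bar u)+E_r(v,\bar v)\big)^2-(K-32C)\sum_jQ_j .$$
Take $K>32C$. Then $F\le0$, and $F=0$ forces all $Q_j=0$ and all $E_r(u,u^{-1})=0$. Conversely, a solution $x$ gives $F=0$ at $u=v=x$, $\bar u=\bar v=x^{-1}$. Thus $F$ takes a non-negative value if and only if the system is solvable.

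*Realising $F$.* Expand
$$\sum_rE_r(u,\bar u)E_r(v,\bar v)=f_0+\sum_j(f_j\bar v_j+g_jv_j),$$
where $f_0,f_j,g_j$ are affine in $(u,\bar u)$ and do not depend on $K$. Take $K$ also so large that $Ku_j+f_j$ and $K\bar u_j+g_j$ are positive throughout the domain. A number of polynomial length suffices. Apply Lemma 2 to the following data.

| Layer | Variable | $y^0$ | $y^1$ |
|---|---|---|---|
| 1 | $u_j$ | $1$ | $1$ |
| 2 | $\bar u_j$ | $1$ | $1/u_j$ |
| 3 | $\bar v_j$ | $Ku_j+f_j$ | $1$ |
| 4 | $v_j$ | $K\bar u_j+g_j$ | $1/\bar v_j$ |

The lemma yields an MDP, with identical or zero-sum rewards as desired, in which
$$D_0=4Kk-f_0-\sum_j\bar v_j(Ku_j+f_j)-\sum_jv_j(K\bar u_j+g_j),$$
$$D_1=-K\sum_j\Big(\frac1{u_j\bar u_j}+\frac1{v_j\bar v_j}\Big).$$
Its welfare is $D_0+D_1=F$. ∎

## 4 Computing Near-Optimal Positional Strategies

From now on, rewards are non-negative. We first give an algorithm for two principals and then bound the loss for any number of principals.

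### 4.1 Two Principals

Assume $0\le R_1\le cR_0$. Let $V$ be the optimal value function of principal $0$, and define her *regret* by
$$\Delta(s,a)=V(s)-R_0(s,a)-\lambda_0\sum_{s'}p(s'\mid s,a)V(s')\ \ge0 .$$
We charge this regret at the *other* principal's discount rate, which gives an ordinary MDP. For $\tau\in[0,1]$, let $G_\tau$ be the optimal value function for reward $\tau R_1-\Delta$ and discount factor $\lambda_1$. Let $\pi_\tau$ be a positional strategy attaining it from every state.

> **Algorithm 1** (parameter $m\ge1$)
> 1. Compute $V$ and $\Delta$.
> 2. For $j=0,\dots,m$, compute $\pi_{j/m}$ and its social welfare.
> 3. Return the best of these strategies.

Put $U(\tau)=V(s_0)+G_\tau(s_0)$. The next lemma shows that $U$ bounds the patient principal's payoff from below, and that its slope does the same for the impatient principal.

**Lemma 4.** *For $0\le\tau'\le\tau\le1$:*

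1. $\mathsf{SW}_*\le U(1)$;
2. $D_0^{\pi_\tau}\ge U(\tau)/(1+c\tau)$;
3. $(\tau-\tau')\,D_1^{\pi_\tau}\ge U(\tau)-U(\tau')$.

*Proof.* (1) For any strategy $\sigma$, telescoping gives
$$D_0^\sigma=V(s_0)-\mathbb E^\sigma\sum_t\lambda_0^t\Delta(s_t,a_t).$$
Since $\Delta\ge0$ and $\lambda_0>\lambda_1$,
$$\mathsf{SW}_\sigma\le V(s_0)+\mathbb E^\sigma\sum_t\lambda_1^t(R_1-\Delta)(s_t,a_t)\le U(1).$$

(2) Every state has an action with zero regret, so $G_\tau\ge0$. Let $P$ be the transition matrix of $\pi_\tau$, and regard the rewards under $\pi_\tau$ as vectors. Then
$$V+G_\tau=R_0+\tau R_1+\lambda_0PV+\lambda_1PG_\tau\le(1+c\tau)R_0+\lambda_0P(V+G_\tau).$$
Iterating gives $V+G_\tau\le(1+c\tau)\sum_t\lambda_0^tP^tR_0$. Evaluate this at $s_0$.

(3) For the parameter $\tau'$, the strategy $\pi_\tau$ earns $G_\tau(s_0)-(\tau-\tau')D_1^{\pi_\tau}$. This is at most $G_{\tau'}(s_0)$. ∎

**Theorem 2.** *For two principals with $0\le R_1\le cR_0$, Algorithm 1 runs in time polynomial in $m$ and the input size. The welfare $B$ of its output satisfies*
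$$\mathsf{SW}_*\le(\rho(c)+1/m)\,B .$$
*Consequently $\mathsf{SW}_*\le\rho(c)\,\mathsf{SW}_{\rm pos}$.*

*Proof.* The algorithm solves $m+2$ ordinary discounted MDPs and evaluates $m+1$ strategies, which takes polynomial time.

Write $\tau_j=j/m$ and $U_j=U(\tau_j)$. Lemma 4 gives $U_0\le B$ and
$$m(U_j-U_{j-1})+\frac{U_j}{1+c\tau_j}\le B\qquad(1\le j\le m). \tag{2}$$
We compare this recurrence with the function
$$u(\tau)=\frac{1+c\tau+c\,(1+c\tau)^{-1/c}}{1+c}.$$
It is convex on $[0,1]$ and satisfies
$$u(0)=1,\quad u(1)=\rho(c),\quad u'(0)=0,\quad 0\le u'<1,\quad u'+\frac{u}{1+c\tau}=1 .$$
Let $b_j=u(\tau_j)+u'(\tau_j)/m$. Convexity gives $m(u(\tau_j)-u(\tau_{j-1}))\ge u'(\tau_{j-1})$, and hence
$$m(b_j-b_{j-1})+\frac{b_j}{1+c\tau_j}\ge u'(\tau_j)+\frac{u(\tau_j)}{1+c\tau_j}=1 .$$
Subtracting $B$ times this inequality from (2) yields
$$\Big(m+\frac1{1+c\tau_j}\Big)(U_j-Bb_j)\le m\,(U_{j-1}-Bb_{j-1}).$$
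Since $U_0\le B=Bb_0$, induction gives $\mathsf{SW}_*\le U_m\le Bb_m\le(\rho(c)+1/m)B$. For the last claim, use $B\le\mathsf{SW}_{\rm pos}$ and let $m\to\infty$. ∎

### 4.2 Many Principals

**Theorem 3.** *For $n$ principals with non-negative rewards, a positional strategy with welfare at least $\mathsf{SW}_*/n$ can be computed in polynomial time. If the rewards are also identical, its welfare is at least $\mathsf{SW}_*/H_n$.*

*Proof.* For each principal $i$, compute her optimal payoff $V_i$ and a positional strategy attaining it. Return the one with the highest welfare, $B$. Then $\mathsf{SW}_*\le\sum_iV_i$ and $V_i\le B$, which proves the first claim.

With identical non-negative rewards, the strategy of principal $i$ also gives at least $V_i$ to each of the $i$ more patient principals. So $V_i\le B/(i+1)$, and summing proves the second claim. ∎

## 5 Lower Bounds on Welfare and Approximation

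One family of instances gives both the welfare gaps and the hardness of approximation.

**Theorem 4.** *Fix $\varepsilon>0$ and one of the following settings:*

- *(a) two principals with $R_1=cR_0\ge0$ for a rational $c>0$, and $\alpha=\rho(c)$;*
- *(b) $n\ge2$ principals with identical non-negative rewards, and $\alpha=H_n/4$;*
- *(c) $n\ge2$ principals with non-negative rewards, and $\alpha=n$.*

*There are fixed distinct discount factors and a polynomial-time map from 3-CNF formulas $\phi$ to instances of this setting such that:*

1. *$\mathsf{SW}_*\ge\alpha-\varepsilon$ for every $\phi$;*
2. *$\mathsf{SW}_{\rm pos}\ge\alpha-\varepsilon$ if $\phi$ is satisfiable;*
3. *$\mathsf{SW}_{\rm stat}\le1+\varepsilon$ if $\phi$ is unsatisfiable.*

*In (a) and (b), the discount factors depend on $\varepsilon$ and on $c$ or $n$. In (c), any distinct discount factors may be prescribed.*

The discount factors do not depend on $\phi$, so these instances satisfy the spacing assumption of Bahmani et al. [2026].

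### 5.1 Junctions

A *junction* is a reward-free part of an MDP with $n$ entrances and $n$ corresponding exits. A strategy is *faithful* if it leads from each entrance to the corresponding exit with probability one. We build junctions in which a stationary strategy can retain the identity of its entrance only by satisfying a formula.

**Lemma 5.** *For all $n\ge2$ and $\eta>0$ there is a constant $d$ with the following property. From a 3-CNF formula $\phi$, one can construct in polynomial time a junction in which every run from an entrance reaches an exit in exactly $d$ steps, and:*

1. *a faithful strategy always exists;*
2. *if $\phi$ is satisfiable, a faithful positional strategy exists;*
3. *if $\phi$ is unsatisfiable, then under every stationary strategy the exit distributions from any two entrances are within total variation distance $\eta$.*

*Proof.* Obtain $\psi$ from Fact 2. For a variable $x$, let $p_x$ be the fraction of all literal occurrences in $\psi$ that are $x$ or $\neg x$.

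A *crossing* has a left and a right entrance, a left and a right exit, and one state for each clause, variable and literal.

- The left entrance moves to a uniformly random clause, where the agent picks one of its literals.
- The right entrance moves to variable $x$ with probability $p_x$, where the agent picks $x$ or $\neg x$.
- At a literal, the agent picks either exit.

With memory, the agent can always leave on the side it entered. Given a satisfying assignment, it can do so positionally. It picks true literals at clauses and false literals at variables, and it leaves on the left exactly from true literals.

Now suppose that $\phi$ is unsatisfiable, and fix a stationary strategy. Let $\nu_L$ and $\nu_R$ be the distributions over literals reached from the two entrances. For each $x$, choose $\ell_x\in\{x,\neg x\}$ with $\nu_R(\ell_x)\ge p_x/2$. The assignment that makes every $\ell_x$ false falsifies at least a fraction $\delta$ of the clauses. These clauses contain only literals of the form $\ell_x$, so $\sum_x\nu_L(\ell_x)\ge\delta$. Also $\nu_L(\ell_x)\le3p_x\le6\nu_R(\ell_x)$. Therefore
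$$\sum_\ell\min\{\nu_L(\ell),\nu_R(\ell)\}\ge\delta/6. \tag{3}$$

A *round* has $n$ lanes and one crossing for each pair of lanes, with one side assigned to each lane of the pair. From lane $i$, the run selects another lane $j$ uniformly at random and enters their crossing on the side of $i$. The exit taken determines the next lane. A round takes four steps.

By (3), the next-lane distributions from any two lanes have common mass at least $\delta/(6n)$. Couple two runs so that they meet with at least this probability in each round and stay together afterwards. After $r$ rounds, each with its own states, their lane distributions are within distance $(1-\delta/(6n))^r$. Choose $r$ to make this at most $\eta$, and set $d=4r$. Claims 1 and 2 follow by staying in the same lane at every crossing. ∎

In each construction below, all choices lie inside junctions. It therefore suffices to show that faithful play earns at least $\alpha-\varepsilon$, and that stationary play earns at most $1+\varepsilon$ when $\phi$ is unsatisfiable.

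### 5.2 Two Principals

We chain many copies of the decision in Example 1. A run that declines one offer waits a long time and then receives a slightly better one.

*Proof of Theorem 4(a).* For an integer $m\ge2$ and $0\le j\le m$, define
$$\beta_j=1+\frac{cj}m,\qquad M_j=\prod_{l=0}^{j-1}\Big(1-\frac1{m\beta_l}\Big).$$
Thus $M_0=1$. For $j\ge1$, put $p_j=M_{j-1}-M_j=M_{j-1}/(m\beta_{j-1})$. Then
$$\frac{(1+c)p_j+M_j}{\beta_j}=\frac{M_{j-1}+cp_j}{\beta_j}=\frac{M_{j-1}}{\beta_{j-1}},$$
so by induction
$$(1+c)\sum_{l=1}^j\frac{p_l}{\beta_l}+\frac{M_j}{\beta_j}=1\qquad(0\le j\le m). \tag{4}$$
As $m\to\infty$, $\ln M_m$ tends to $-\int_0^1 d\tau/(1+c\tau)$, so $M_m\to(1+c)^{-1/c}$.

*Construction.* For a large integer $N$, let $\lambda_0=1-N^{-3}$ and $\lambda_1=1-N^{-1}$. A *long delay* has length $N^2$. Take junctions $1,\dots,m$, each with entrances *early* and *late* and corresponding exits *stop* and *pass*.

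- With probability $p_j$, the initial state moves to the early entrance of junction $j$. With the remaining probability $M_m$, it moves through a long delay to the late entrance of junction $m$.
- Stopping at junction $j$ pays $R_0=1/\beta_j$ and ends the run.
- Passing junction $j>1$ leads through a long delay to the late entrance of junction $j-1$.
- Passing junction $1$ leads through a long delay to a payment $R_0=1$, and the run ends. We call this stopping at $0$.

Set $R_1=cR_0$ throughout.

The welfare of a run depends only on where it starts and where it stops. Keep $m$ and $d$ fixed and let $N\to\infty$. A run that enters junction $j$ early and stops there has limiting welfare $(1+c)/\beta_j$. Any other run that stops at $j$ contains a long delay and has limiting welfare $1/\beta_j$. The convergence is uniform over runs and formulas, so we calculate with these limits.

*Faithful play.* Early runs stop at once, and the late run passes every junction. By (4) with $j=m$, the welfare is
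$$(1+c)\sum_{l=1}^m\frac{p_l}{\beta_l}+M_m=1+\frac{c}{1+c}M_m .$$
This tends to $\rho(c)$ as $m\to\infty$.

*Stationary play.* Suppose first that at each junction the exit distribution does not depend on the entrance. No junction is visited twice, so we may sample all exits in advance. Let $j$ be the largest index of a junction whose sampled exit is *stop*, or $j=0$ if there is none.

The runs that start late, or early at an index above $j$, have total probability $M_j$ and earn $1/\beta_j$. A run that starts early at $l\le j$ earns either $(1+c)/\beta_l$ or at most $1$, and $1\le(1+c)/\beta_l$. By (4), the welfare is at most $1$.

For unsatisfiable $\phi$, any stationary strategy is brought to this form by changing one exit distribution per junction by at most $\eta$. Since each run earns between $0$ and $1+c$, its welfare is at most $1+(1+c)m\eta$.

Choosing $m$ large, then $\eta$ small, and finally $N$ large proves the claim. ∎

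### 5.3 Many Principals

*Proof of Theorem 4(b).* Let $\lambda_i=1-N^{1-2(n-i)}$, and let $L_k=N^{2(n-k)}$ for $1\le k\le n$. As $N\to\infty$, every $\lambda_i$ tends to $1$, while $\lambda_i^{L_k}$ tends to $1$ for $i<k$ and to $0$ for $i\ge k$.

Use one junction with entrances and exits $1,\dots,n$, and put $Z=\sum_{k=1}^nk^{-3/2}$. With probability $k^{-3/2}/Z$, the initial state leads through a delay of length $L_k$ to entrance $k$. Exit $j$ leads through a delay of length $L_j$ to a payment of $Z/(4\sqrt j)$ to every principal, and the run ends.

A run through entrance $k$ and exit $j$ has limiting welfare $\min\{j,k\}\,Z/(4\sqrt j)$. Faithful play therefore earns $\sum_k1/(4k)=H_n/4$ in the limit. Sending all entrances to one exit $j$ earns
$$\frac1{4\sqrt j}\Big(\sum_{k\le j}k^{-1/2}+j\sum_{k>j}k^{-3/2}\Big)\le\frac{2\sqrt j+2\sqrt j}{4\sqrt j}=1 .$$
The same bound holds for any exit distribution that is independent of the entrance. For unsatisfiable $\phi$, every stationary strategy thus has limiting welfare at most $1+\eta nZ/4$.

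Choose $\eta$ small and then $N$ large. Finally, replace the finitely many irrational constants by sufficiently close rationals, keeping the probabilities normalised. ∎

*Proof of Theorem 4(c).* Let distinct discount factors be given. Choose rationals $\theta_j$ with $\lambda_{j-1}>\theta_j>\lambda_j$ for $1\le j<n$. For an integer $L$ and $0\le j<n$, put
$$T_j=1+(n-1-j)L,$$
and let the probabilities $p_j$ be proportional to $(\theta_1\cdots\theta_j)^L$. Use one junction with entrances and exits $0,\dots,n-1$. With probability $p_j$, the run reaches entrance $j$ at time $T_j$.

Principal $i$ gives entrance $j$ the weight $a_{ij}=p_j\lambda_i^{T_j}$, and
$$a_{ij}/a_{i,j-1}=(\theta_j/\lambda_i)^L .$$
As $L\to\infty$, this ratio tends to infinity for $j\le i$ and to zero for $j>i$. Fix $L$ such that $\sum_{j\ne i}a_{ij}\le\eta\,a_{ii}$ for every $i$. Exit $i$ pays $1/(a_{ii}\lambda_i^d)$ to principal $i$ alone and ends the run.

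Faithful play gives each principal exactly $1$, so its welfare is $n$. For unsatisfiable $\phi$, fix a stationary strategy and let $\nu$ be its exit distribution from entrance $0$. Principal $i$ receives at most $\nu(i)+\eta$ through entrance $i$ and at most $\eta$ through the other entrances together. The welfare is at most $1+2n\eta$, so $\eta\le\varepsilon/(2n)$ suffices. ∎

### 5.4 The Price of Stationarity

**Corollary 1.** *For non-negative rewards, in the worst case over discount factors, the price of stationarity is:*

- *exactly $\rho(c)$ for two principals with $R_1\le cR_0$, where $c>0$ is rational;*
- *exactly $5/4$ for two principals with identical rewards;*
- *between $H_n/4$ and $H_n$ for $n$ principals with identical rewards;*
- *exactly $n$ for $n$ principals with arbitrary rewards.*

*The same holds with positional strategies in place of stationary ones. Unless $\mathrm P=\mathrm{NP}$, in none of these classes does a polynomial-time algorithm always return a stationary strategy with welfare at least $\mathsf{SW}_{\rm pos}/\alpha'$, for a constant $\alpha'>0$ below the stated lower bound.*

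*Proof.* Theorems 2 and 3 give the upper bounds. Theorem 4, applied to an unsatisfiable formula with $\varepsilon\to0$, gives the lower bounds.

For the last claim, choose $\varepsilon$ with $(\alpha-\varepsilon)/\alpha'>1+\varepsilon$. On the instances of Theorem 4, the returned strategy would have welfare above $1+\varepsilon$ exactly when $\phi$ is satisfiable. Its welfare can be evaluated in polynomial time. ∎

## 6 Conclusion

The NP-hardness of stationary welfare optimisation strengthens to $\exists\mathbb R$-completeness for any two distinct discount factors. For non-negative rewards, approximation is easier. Two principals with a common reward lose at most one fifth of their welfare by using a suitable positional strategy. This bound is tight, and unless $\mathrm P=\mathrm{NP}$ it is also the limit of efficient approximation by stationary strategies.

Two quantities remain undetermined: the constant in the $\Theta(\log n)$ bound, and the exact price for identical rewards when the two discount factors are prescribed.
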